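\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{dem}{\noindent{\bf Proof. }}{\hfill$\square$\par\medskip}

\begin{document}
\title{A near-minimax estimator of the spectral density of a harmonizable stable process observed at random times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When successive observation times are separated by a minimal duration, the spectral density of a Gaussian process is in general not identifiable. We show that this aliasing disappears when the Brownian measure of the harmonizable representation is replaced by an isotropic $\alpha$-stable measure, for any known $\alpha\in(0,2)$. One path of a process with stationary increments is observed at about $n$ random times, independent of the process and with a fixed mean spacing. These times may form any renewal process whose durations have a density and an exponential moment, or a more general exponentially mixing point process with asymptotically constant intensity and light-tailed local counts. Their law is unknown. The spectral density is assumed to have a power-law envelope and $\beta\ge1$ bounded derivatives in log-log coordinates. We construct an estimator whose mean integrated squared error on any compact band of positive frequencies is of order $n^{-2\beta/(2\beta+1)}$, up to a power of $\log n$. We also prove that no choice of $n$ observation times independent of the process gives a better exponent.
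\end{abstract}

\section{Introduction}
Many signals are recorded at times that the statistician does not choose, and are then described by their spectral density $f$ on a few frequency bands. Irregular times can be an advantage, since Poisson sampling identifies $f$ at all frequencies. But this effect relies on pairs of observations that are arbitrarily close to each other, and physical constraints often rule such pairs out.

Heart rate variability is a typical example. The data arrive with the heartbeats, and two beats are at least a quarter of a second apart. Motivated by this example, Bardet and Bertrand (2010) built a wavelet estimator of $f$ for Gaussian processes with stationary increments. They avoided the classical conditions of Masry (1978) by letting the mesh $\delta_n$ of the observation times tend to $0$. For a twice differentiable density, the rates they report in terms of the number $n$ of observations are at best close to $n^{-4/15}$, against $n^{-2/5}$ for a stationary process under Poisson sampling. They ended by asking what happens when the Brownian measure of the harmonizable representation is replaced by another random measure, and how their sampling scheme compares with Masry's conditions.

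We answer the first question for stable measures, and the answer bears on the second. For $\alpha<2$ neither Masry's conditions nor a vanishing mesh is needed. Suppose for instance that the durations are independent and uniform between $0.25$ and $2$ seconds, and independent of the signal. For $\alpha=2$ no consistent estimator exists over our smoothness class. For every $\alpha<2$, a twice differentiable density can be estimated at the rate $n^{-2/5}$, up to logarithms, on any fixed band, however far it lies above the mean sampling frequency.

The reason is that a harmonizable stable path is a sum of sinusoids with very unequal amplitudes, so its largest Fourier coefficients can be recovered by sparse regression. Recovery alone does not give the rate. One has to use nearly $n$ coefficients, and the natural bound on their relative error is then only a negative power of $\log n$. The main work of the paper is to show that the resulting bias is a contraction as a function of $f$, so that it can be removed by calibration.

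Section~\ref{sec:problem} sets out the model and reviews earlier work. Section~\ref{sec:main} defines the estimator and gives the upper and lower bounds. All proofs are in the Appendix.

\section{Description of the problem}\label{sec:problem}
Let $M$ be a complex isotropic $\alpha$-stable random measure on $(0,\infty)$, normalized by
$$\E\exp\Big(i\re\int g\,dM\Big)=\exp\Big(-\int|g(\xi)|^\alpha d\xi\Big),$$
see Samorodnitsky and Taqqu (1994, Chapter 6). We consider the process with stationary increments
\begin{equation}\label{model}
X(t)=\re\int_0^\infty\big(e^{it\xi}-1\big)f^{1/2}(\xi)\,dM(\xi),\qquad t\in\R .
\end{equation}
We call $f$ its spectral density, and we write $\varphi=f^{\alpha/2}$. The case $\alpha=2$ is the Gaussian model of Bardet and Bertrand, up to normalization. Unless otherwise stated, $\alpha\in(0,2)$ is fixed and known.

Fix an integer $\beta\ge1$ and real numbers $H_0\in[0,1)$, $H>0$ and $R$.

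\medskip\noindent{\bf Assumption F.} {\em The function $f$ is positive and $\beta$ times continuously differentiable on $(0,\infty)$, and
$$\Big|\Big(\xi\frac{d}{d\xi}\Big)^k\log f(\xi)\Big|\le R\quad(1\le k\le\beta),\qquad
\xi\varphi(\xi)\le\begin{cases}R\,\xi^{-\alpha H_0}&\text{if }\xi\le1,\\ R\,\xi^{-\alpha H}&\text{if }\xi\ge1.\end{cases}$$}

Let $\F$ be the class of such functions. We take $R$ so large that $f_0(\xi)=(1+\xi)^{-2H-2/\alpha}$ satisfies these bounds with $R/2$. For large $R$, the class contains the densities $\xi^{-2H'-2/\alpha}$ of the harmonizable fractional stable motions with $H\le H'\le H_0$. It also allows different power laws on different bands, smoothly joined. No member of $\F$ is band-limited.

Let $\Pi=\{s_1<s_2<\cdots\}$ be a point process on $[0,\infty)$, and let $n'$ be its number of points in $[0,n)$. We observe
$$\big(t_k,X(t_k)\big)_{1\le k\le n'},\qquad t_k=\delta_ns_k\in[0,T),\qquad T=n\delta_n .$$

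\noindent{\bf Assumption S.} {\em The process $\Pi$ is independent of $M$, and for some constants $\lambda,C_0>0$:
\begin{itemize}
\item[(S1)] the measure $\E\,\Pi(ds)-\lambda\,ds$ has finite total variation on $[0,\infty)$;
\item[(S2)] $\sup_{s\ge0}\E\exp\big(\Pi[s,s+1)/C_0\big)<\infty$;
\item[(S3)] for all $s,r\ge0$, the absolute regularity coefficient between the restrictions of $\Pi$ to $[0,s)$ and to $[s+r,\infty)$ is at most $C_0e^{-r/C_0}$;
\item[(S4)] $1/R\le\delta_n\le n^R$ and $\delta_n^{H_0}\le R$.
\end{itemize}}

\subsection*{Comments on the observation times}
\begin{enumerate}
\item Conditions (S1)--(S3) hold for every renewal process whose durations have a density and an exponential moment. Condition (S2) is elementary. The other two follow from the exponential convergence of the renewal density and of the residual life, see Asmussen (2003, Section VII.2). In particular the durations may be bounded below, and may even be confined to an arbitrarily short interval.
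\item The main case is the fixed mesh $\delta_n=1$. When $H_0=0$, condition (S4) also allows the mesh to grow like a power of $n$.
\item Regular sampling is excluded by (S1), as it must be. On a lattice, the law of the data depends on $\varphi$ only through its folded version, whatever the value of $\alpha$.
\end{enumerate}

\subsection*{State of the art}
For processes with finite variance, the theory of alias-free sampling goes back to Shapiro and Silverman (1960) and Masry (1978). Lii and Masry (1994) obtained the rate $n^{-2/5}$ for stationary processes, when the pair density of the sampling process is known and positive at all lags. Srivastava and Sengupta (2010) showed that a minimal spacing makes alias-free sampling impossible for spectra that are not band-limited.

Harmonizable stable processes have no variance and are not ergodic, so sample variances over time do not estimate $f$. Masry and Cambanis (1984) obtained consistent estimators from a continuous record, by smoothing a fractional power of the tapered periodogram over frequencies. We also average a nonlinear function of tapered Fourier coefficients over frequencies. Hoang and Spodarev (2025) locate the periodogram peaks of an equidistant sample and apply a kernel density estimator to them. Hoang and Spodarev (2024) extend this method to stationary increments. They prove consistency when first the sample size and then the number of peaks tend to infinity. The idea of reading $f$ from the dominant sinusoids is theirs. To our knowledge, no rate of convergence has been published for these processes under random sampling with a minimal spacing.

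\subsection*{Estimators based on sparse regression}
Our construction uses the Lasso (Tibshirani, 1996), the restricted isometry property (Cand\`es and Tao, 2005; Rudelson and Vershynin, 2006) and the principle of indirect inference (Gouri\'eroux, Monfort and Renault, 1993). The usual Euclidean error bounds for the Lasso are not sufficient here, since they allow the whole error to fall in a few narrow bands. We exclude this by a Poincar\'e inequality for the Fourier coefficients of a stable process (Lemma~\ref{lem:poincare}). We then compare two spectral densities by using the same measure $M$ for both in (\ref{model}), which gives the contraction property of the bias (Lemma~\ref{lem:bias}).

\section{Main results}\label{sec:main}
We first define the estimator, then give its rate of convergence, and finally show that the exponent is optimal and that the result fails for Gaussian processes.

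\subsection{Definition of the estimator}
Put $\ell=\log n$ and let $n$ be large. Let $J$, $D$ and $N$ be the smallest powers of $2$ such that
$$J\ge n\ell^{-36},\qquad D\ge n^{1/(2\beta+1)},\qquad N\ge n^{R+1+11/(\alpha H)} .$$
Set $\varepsilon=J/n$, $K=n\varepsilon^4$ and $\xi_j=2\pi(j+\frac12)/T$. We use the taper $\chi(u)=e^{-1/(u(1-u))}\one_{0<u<1}$. Its Fourier transform $\widehat\chi(v)=\int e^{-iuv}\chi(u)du$, and each derivative of it, is $O(e^{-\sqrt{|v|}/C})$ for some $C>0$.

\medskip\noindent{\em Step 1: sparse regression.} View $\C^N$ as a real Euclidean space. Define $y\in\R^{n'}$ and the real-linear map $A:\C^N\to\R^{n'}$ by
$$y_k=\frac{K^{1/\alpha}}{\sqrt{n'}}\,\chi\Big(\frac{t_k}T\Big)X(t_k),\qquad
(Ac)_k=\sqrt{\frac2{n'}}\,\re\sum_{j=0}^{N-1}c_je^{i\xi_jt_k}.$$
Let $\widehat c$ be the minimizer of least norm of
\begin{equation}\label{lasso}
c\longmapsto\frac12\|y-Ac\|_2^2+\sum_{j=J}^{N-1}|c_j|,
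\end{equation}
and put $\widehat v=\widehat c+A^*(y-A\widehat c)$. The first $J$ coefficients are not penalized. They absorb the singularity of $f$ at the origin.

\medskip\noindent{\em Step 2: counting.} Split each octave $\{2^k,\dots,2^{k+1}-1\}$ of $\{J,\dots,N-1\}$ into $D$ intervals of equal length. Call these bins $I_b$; there are $O(D\ell)$ of them. Fix a $C^\infty$ radial function $\psi:\C\to[0,1]$, equal to $0$ on $\{|v|\le1\}$ and to $1$ on $\{|v|\ge2\}$. Put
$$Y_b=n\wedge\sum_{j\in I_b}\psi(\widehat v_j).$$

\noindent{\em Step 3: calibration.} For $f\in\F$, let $m_b(f)$ be the expectation of $Y_b$ under (\ref{model}), with the times frozen at their observed values. Fix a sequence that is dense in $\F$ for locally uniform convergence. The estimator $\widehat f_n$ is the first term of this sequence at which
$$\Big(\sum_b\big(\sqrt{Y_b}-\sqrt{m_b(f)}\big)^2\Big)^{1/2}$$
is within $1$ of its infimum over the sequence. If $n'=0$ we put $\widehat f_n=f_0$.

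The estimator depends on $\alpha$ and on $\F$, but not on the law of $\Pi$.

\subsection{Rate of convergence}
Fix a band $0<\omega_1<\omega_2<\infty$.

\begin{Theo}\label{thm:upper}
Let $0<\alpha<2$ and let Assumption S hold. There is a constant $C$ such that, for all large $n$,
$$\sup_{f\in\F}\ \E\int_{\omega_1}^{\omega_2}\big(\widehat f_n(\xi)-f(\xi)\big)^2d\xi\le C\,(\log n)^{156}\;n^{-\frac{2\beta}{2\beta+1}} .$$
\end{Theo}

The roughness $H$ of the process and the index $\alpha$ affect the constant, but not the rate. We have not tried to reduce the power of the logarithm, and the bound is of asymptotic interest only.

The same estimator handles polynomial trends and stationary processes.

\begin{cor}\label{cor:trend}
Theorem~\ref{thm:upper} remains true if a polynomial of degree at most $R$, with coefficients bounded by $R$, is added to $X$. It also holds for the stationary process $\re\int_0^\infty e^{it\xi}f^{1/2}(\xi)\,dM(\xi)$, uniformly over the $f\in\F$ such that $\int\varphi\le R$.
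\end{cor}

Thus for a stationary process with a bounded density, where one may take $H_0=0$, the rate depends only on the number of observations. It is unchanged if they are spread over a period of length $n^{10}$, say.

\subsection{Optimality, and comparison with the Gaussian case}
\begin{Theo}\label{thm:lower}
Let $0<\alpha<2$. There is a constant $C$ such that, for every $n\ge1$ and every set of observation times that is independent of $M$ and has expected cardinality at most $n$, every estimator $\widetilde f$ satisfies
$$\sup_{f\in\F}\ \E\int_{\omega_1}^{\omega_2}\big(\widetilde f(\xi)-f(\xi)\big)^2d\xi\ge C^{-1}n^{-\frac{2\beta}{2\beta+1}} .$$
\end{Theo}

Under Assumption S we have $\E n'=\lambda n+O(1)$. The two theorems therefore determine the minimax risk up to a power of $\log n$. They also show that, to the same precision, every scheme satisfying Assumption S is as good as the best design. The Gaussian case is very different. The next statement adapts the obstruction of Srivastava and Sengupta (2010) to our class.

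\begin{Prop}\label{prop:gauss}
Let $\alpha=2$ and $d>0$. There are two members of $\F$, different on $[\omega_1,\omega_2]$, under which $(X(t_k))_k$ has the same law whenever $0=t_0<t_1<\cdots$ and $t_{k+1}-t_k\ge d$ for all $k$.
\end{Prop}

\section*{Conclusion}
Among harmonizable stable processes, the aliasing caused by a minimal spacing between random observation times is specific to the Gaussian case. For known $\alpha<2$, under Assumptions F and S, the spectral density can be estimated at the minimax rate up to logarithms, with a fixed mesh and with no knowledge of the sampling law.

Several questions remain open. We do not know whether a logarithmic loss is necessary, and we have not proved a pointwise central limit theorem. The calibration step is not designed for efficient computation, and it requires $\alpha$ and $\F$ to be known. Finally, an application to heartbeat series would call for observation times that depend on the signal, which Assumption S does not allow.

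\section*{Appendix}
The letter $C$ denotes constants that may change from line to line. They do not depend on $n$, on the densities in $\F$, or on the observed times, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. In the proof of Theorem~\ref{thm:upper}, $n$ is large and
$$L=\lceil\ell^3\rceil,\qquad\kappa=10J,\qquad\theta=\ell^9\sqrt{2\kappa/n},\qquad\theta'=\ell^8\theta\le C/\ell .$$
Note that $\log N\le C\ell$. We use three standard descriptions of $M$, each of which can be checked on the characteristic functional.
\begin{itemize}
\item[(M1)] If $u=\int|g|^\alpha$, then $\int g\,dM$ has the law of $u^{1/\alpha}Z$, where $Z$ is a fixed isotropic stable variable. Hence $\E(1\wedge|\int g\,dM|^2)\le Cu$. For fixed $r>0$ and $u\le1$, $\PP(|\int g\,dM|\ge r)\asymp u$.
\item[(M2)] $M$ is a complex Brownian motion time-changed by an independent $\alpha/2$-stable subordinator $\Gamma$. Given $\Gamma$, the integrals $\int g\,dM$ are jointly Gaussian, centered and isotropic, with variances proportional to $\int|g|^2d\Gamma$.
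\item[(M3)] The atoms $(\xi,a)$ of $M$ form a Poisson process on $(0,\infty)\times\C$ with intensity $d\xi\,\nu(da)$, where $\nu(da)=C_\alpha|a|^{-2-\alpha}da$. For bounded $g$ with compact support, $\int g\,dM=\lim_{r\to0}\sum_{|a|>r}a\,g(\xi)$.
\end{itemize}

\subsection*{Reduction to a sparse linear model}
Put $B=A^*A-\mathrm{Id}$. A vector is $k$-sparse if it has at most $k$ nonzero coordinates.

\begin{lem}\label{lem:rip}
There is an event $\Omega_n$, depending only on $\Pi$, with $\PP(\Omega_n)\ge1-1/n$, on which $n'\asymp n$ and
$$|\langle c,Bc\rangle|\le\ell^9\sqrt{k/n}\;\|c\|_2^2\qquad\text{for all $k$-sparse $c\in\C^N$ and $k\in\{2,2\kappa\}$.}$$
\end{lem}
\begin{dem}
We use Lemma 3.5 of Rudelson and Vershynin (2006). Let $a_1,\dots,a_m\in\R^d$, with $m\le d$, have entries bounded by $\sqrt2$, and let $\epsilon_i$ be independent signs. Then
$$\E\sup_c\Big|\sum_i\epsilon_i\langle a_i,c\rangle^2\Big|\le C\sqrt k\,(\log d)^2\sup_c\Big(\sum_i\langle a_i,c\rangle^2\Big)^{1/2},$$
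where $c$ runs over the $k$-sparse unit vectors.

Take $d=2N$ and $k\le n$. Suppose now that the $a_i$ are random and independent, with $\sup_c\sum_i\E\langle a_i,c\rangle^2\le Cn$. Put $\Delta=\sup_c|\sum_i(\langle a_i,c\rangle^2-\E\langle a_i,c\rangle^2)|$. Symmetrization gives $\E\Delta\le C\sqrt k\,\ell^2(\E\Delta+n)^{1/2}$, hence $\E\Delta\le C\ell^4\sqrt{kn}$. The summands are bounded by $Ck$, and their variances add up to at most $Ckn$. By Talagrand's inequality (Klein and Rio, 2005), $\Delta\le2\E\Delta+C(\sqrt{knt}+kt)$ with probability at least $1-e^{-t}$. Therefore
\begin{equation}\label{indep}
\PP\big(\Delta>C\ell^4\sqrt{kn}\big)\le e^{-\ell^2}.
\end{equation}

Identify $\C^N$ with $\R^{2N}$, which at most doubles the sparsity. Define $a(s)$ by $\langle a(s),c\rangle=\sqrt2\re\sum_jc_je^{2\pi i(j+1/2)s/n}$. For a $k$-sparse unit vector we have $\langle a(s),c\rangle^2\le2k$ and $\int_0^n\langle a(s),c\rangle^2ds=n$. By (S1),
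$$\E\sum_{i\le n'}\langle a(s_i),c\rangle^2=\lambda n+O(k).$$

Let $q=\lceil\ell^2\rceil$. Sort the points of $\Pi\cap[0,n)$ by the residue modulo $q$ of their integer part, and by their rank within their unit interval. By (S2), the expected number of points of rank larger than $q$ is at most $Cne^{-q/C}$, so they can be neglected both in probability and in the mean. This leaves $q^2$ families of vectors $a(s_i)$, a missing point being represented by the zero vector. By (S3) and the coupling lemma of Berbee (1979), each family coincides with a family of independent vectors with the same marginals, outside an event of probability $Cne^{-q/C}$. Apply (\ref{indep}) to each family and add. With probability at least $1-1/n$, for both values of $k$ and all $k$-sparse unit vectors,
$$\Big|\sum_{i\le n'}\langle a(s_i),c\rangle^2-\lambda n\Big|\le C\ell^8\sqrt{kn}.$$
Averaging over $c=(1,0,\dots,0)$ and $c=(i,0,\dots,0)$ gives $|n'-\lambda n|\le C\ell^8\sqrt n$. It remains to divide by $n'$.
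\end{dem}

Until the last step of the proof of Theorem~\ref{thm:upper}, the times are fixed in $\Omega_n$, and $\PP$ and $\E$ refer to $M$ only. Define two norms by
$$\|z\|_{(\kappa)}=\max_{|V|\le\kappa}\|z_V\|_2,\qquad\|z\|_*=\|z\|_2+\|z\|_1/\sqrt\kappa,$$
where $z_V$ is the restriction of $z$ to the set of indices $V$. Cut $z$ into blocks of $\kappa$ coordinates, in decreasing order of modulus. The Euclidean norms of these blocks add up to at most $\|z\|_*$. So Lemma~\ref{lem:rip} gives
\begin{equation}\label{B}
\|Bz\|_{(\kappa)}\le\theta\|z\|_*,\qquad\|B_{jk}\|\le\theta/\sqrt\kappa,
\end{equation}
where the $B_{jk}$ are the $2\times2$ blocks of $B$. It also gives $\|A^*z\|_{(\kappa)}\le2\|z\|_2$ for $z\in\R^{n'}$.

For $J\le j<N$ put $\chi_j(\xi)=\widehat\chi(T(\xi_j-\xi))\one_{T|\xi_j-\xi|\le L}$, and
$$g_j=\frac{K^{1/\alpha}}{\sqrt2}\,\chi_j\,f^{1/2},\qquad c_j=\int g_j\,dM,\qquad u_j=\frac KT\,\varphi(\xi_j).$$
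Each $\xi$ lies in the support of at most $L$ of the $g_j$. Within a residue class modulo $L$ these supports are disjoint, so the corresponding $c_j$ are independent. We map $\C$ onto the open unit disc by $h(c)=c/(1+|c|)$, and we put
$$x=\big(h(c_j)\big)_{J\le j<N}.$$

\begin{lem}\label{lem:local}
(a) We have $u_j\le C\varepsilon J/j$ and $\int|g_j|^\alpha=k_nu_j(1+O(L/j))$, where $k_n=2^{-\alpha/2}\int_{-L}^L|\widehat\chi|^\alpha\asymp1$.

(b) $\PP(\|x\|_2^2\ge J)\le e^{-J/(2L)}$.

(c) There are random variables $c_0,\dots,c_{J-1}$ such that $y=Ac+z$, with $\PP(\|z\|_2>n^{-3})\le Cn^{-3}$.
\end{lem}
\begin{dem}
(a) By Assumption F and (S4), $\xi_j\varphi(\xi_j)\le R\max\big(1,(\delta_n/\varepsilon)^{\alpha H_0}\big)\le C\varepsilon^{-2}$. Hence $u_j\le CK\varepsilon^{-2}/j=C\varepsilon J/j$. The second claim holds because $f/f(\xi_j)=1+O(L/j)$ on the support of $\chi_j$.

(b) By (M1) and (a), $\E\|x\|_2^2\le C\varepsilon\ell J\le J/4$. Use H\"older's inequality over the $L$ residue classes, then independence within each class and the bound $e^t\le1+2t$ on $[0,1]$. This gives $\E\exp(\|x\|_2^2/L)\le e^{J/(2L)}$, and (b) follows by Markov's inequality.

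(c) For $t\in[0,T]$ we have the Fourier expansion
$$\chi(t/T)(e^{it\xi}-1)=\sum_{j\in\mathbb Z}\gamma_j(\xi)e^{i\xi_jt},\qquad\gamma_j(\xi)=\widehat\chi(T(\xi_j-\xi))-\widehat\chi(T\xi_j).$$
Write this sum as
$$\sum_{-J\le j<J}\gamma_j(\xi)e^{i\xi_jt}+\sum_{J\le j<N}\chi_j(\xi)e^{i\xi_jt}+r(t,\xi).$$
Multiply by $K^{1/\alpha}f^{1/2}$, integrate against $M$ and take real parts. Since $\xi_{-1-j}=-\xi_j$, the first sum defines $c_0,\dots,c_{J-1}$. The second gives the other $c_j$, and the remainder satisfies
$$\|z\|_2\le K^{1/\alpha}\max_k\Big|\int r(t_k,\cdot)f^{1/2}dM\Big| .$$
We always have $|r|\le C$. If $T\xi\le\pi N$, then $r$ involves only values of $\widehat\chi$ outside $[-L,L]$. In that case $|r|\le C(1\wedge T\xi)e^{-\sqrt L/C}$, where the mean value theorem is used for $T\xi\le1$. Consequently
$$\int|r(t,\cdot)|^\alpha\varphi\le CT^\alpha e^{-\sqrt L/C}+C(T/N)^{\alpha H}\le Cn^{-11}.$$
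By (M1) and a union bound, $\PP(\|z\|_2>n^{-3})\le Cn'Kn^{3\alpha}n^{-11}\le Cn^{-3}$.
\end{dem}

\subsection*{A Poincar\'e inequality for the Fourier coefficients}
Two large atoms of $M$ can nearly cancel in a coefficient $c_j$, and then $x_j$ is very sensitive to their relative size. The next lemma deals with this difficulty by going around the points of cancellation. Its local step is an improved Poincar\'e inequality, and we use the maximal function argument of Drelichman and Dur\'an (2008).

\begin{lem}\label{lem:hardy}
Let $\mathcal Z\subset\C$ have $m\ge1$ points, and let $d(a)$ be the distance from $a$ to $\mathcal Z$. Every $C^1$ function $\Phi:\C\to\R$ with $\Phi(0)=0$ satisfies
$$\int\Phi^2\,d\nu\le Cm^2\int d^2\,|\nabla\Phi|^2\,d\nu .$$
\end{lem}
\begin{dem}
Let $O$ be a disc, and let $\Phi_O$ be the mean of $\Phi$ on $O$. We first show that
\begin{equation}\label{disc}
\|\Phi-\Phi_O\|_{L^2(O)}\le Cm\,\|d\,\nabla\Phi\|_{L^2(O)} .
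\end{equation}
We may assume $\Phi_O=0$. For $a\in O$, let $O_a$ be the set of $b\in O$ such that, for every $\zeta\in\mathcal Z\setminus\{a\}$, the sine of the angle between $b-a$ and $\zeta-a$ has modulus at least $1/(C_1m)$. Its complement lies in $m$ thin double sectors with vertex $a$. So $|O_a|\ge0.9|O|$ for a suitable absolute constant $C_1$. If $b\in O_a$, every point $s$ of the segment $[a,b]$ satisfies $|s-a|\le C_1m\,d(s)$. Integrate $\nabla\Phi$ along these segments and use polar coordinates around $a$. We get
$$\Big|\Phi(a)-\frac1{|O_a|}\int_{O_a}\Phi\Big|\le C\,I(a),\qquad I(a)=\int_O\frac{|\nabla\Phi(s)|}{|s-a|}\,\one_{|s-a|\le C_1md(s)}\,ds .$$
Since $\Phi_O=0$, the Cauchy--Schwarz inequality on $O\setminus O_a$ bounds the mean of $\Phi$ on $O_a$ by $\frac12|O|^{-1/2}\|\Phi\|_{L^2(O)}$. Hence $\|\Phi\|_{L^2(O)}\le C\|I\|_{L^2(O)}$.

Let $v\ge0$, with Hardy--Littlewood maximal function $v^*$. Then $\int_{|a-s|\le r}v(a)|a-s|^{-1}da\le Cr\,v^*(s)$, and therefore
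$$\int_OIv\le Cm\int_Od\,|\nabla\Phi|\,v^*\le Cm\,\|d\,\nabla\Phi\|_{L^2(O)}\|v\|_{L^2} .$$
This proves (\ref{disc}) by duality.

Now let $O_k=\{|a|\le2^k\}$ for $k\in\mathbb Z$, and let $e_k^2$ be the mean of $(\Phi-\Phi_{O_k})^2$ on $O_k$. We have $|\Phi_{O_k}-\Phi_{O_{k-1}}|\le2e_k$, and $\Phi_{O_k}\to0$ as $k\to-\infty$. So the mean of $\Phi^2$ on $O_k$ is at most $9(\sum_{l\le k}e_l)^2$. By Young's inequality and (\ref{disc}),
$$\int\Phi^2d\nu\le C\sum_k2^{-k\alpha}\Big(\sum_{l\le k}e_l\Big)^2\le C\sum_k2^{-k\alpha}e_k^2\le Cm^2\sum_k2^{-k(2+\alpha)}\int_{O_k}d^2|\nabla\Phi|^2 .$$
The last sum is at most $C\int d^2|\nabla\Phi|^2d\nu$.
\end{dem}

For a real Lipschitz function $F$ on the open unit polydisc, define
$$\Lambda_F(x)=\limsup_{x',x''\to x}\frac{|F(x')-F(x'')|}{\|x'-x''\|_*} .$$

\begin{lem}\label{lem:poincare}
There is a random variable $\Theta\ge0$, with $\PP(\Theta>C\ell+2t)\le2e^{-t}$ for all $t>0$, such that every Lipschitz function $F$ satisfies
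\begin{equation}\label{poincare}
\var F(x)\le CL^3\,\E\big[\Theta\Lambda_F(x)^2\big].
\end{equation}
Moreover, if $p\ge2$ is a power of $2$, then
\begin{equation}\label{moments}
\|F(x)-\E F(x)\|_{L^p}^2\le CL^3p^2\,\big\|\Theta\Lambda_F(x)^2\big\|_{L^{p/2}} .
\end{equation}
\end{lem}
\begin{dem}
Let $W_j=\sum_{(\xi,a)}1\wedge|ag_j(\xi)|^2$, where the sum is over the atoms of $M$. Put
$$\Theta=\max_jW_j+\frac1\kappa\sum_jW_j .$$
We have $\E W_j\le Cu_j$. The terms of the Poisson sum $W_j$ are at most $1$, and those of $\sum_jW_j$ are at most $L$. The exponential formula thus gives $\E e^{W_j}\le C$ and $\E\exp(\sum_jW_j/L)\le e^{2\kappa/L}$. The tail bound follows.

Since $\Lambda_F$ is bounded and upper semicontinuous, mollification reduces (\ref{poincare}) to the case of a smooth $F$. Write $\partial_jF$ for its gradient in the $j$th complex coordinate. Adding an atom $(\xi,a)$ to $M$ changes $F(x)$ by
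$$\Phi_\xi(a)=F\big((h(c_j+ag_j(\xi)))_j\big)-F(x).$$
The Poincar\'e inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7) states that $\var F(x)\le\E\iint\Phi_\xi^2\,d\nu\,d\xi$.

Apply Lemma~\ref{lem:hardy} to $\Phi_\xi$, with $\mathcal Z=\{0\}\cup\{-c_j/g_j(\xi):g_j(\xi)\ne0\}$. This set has at most $L+1$ points, and
$$d(a)|g_j(\xi)|\le|ag_j(\xi)|\wedge|c_j+ag_j(\xi)| .$$
The differential of $h$ at $c$ has norm $1/(1+|c|)$. Hence
$$d(a)^2|\nabla\Phi_\xi(a)|^2\le\Big(\sum_j|\partial_jF|\,\big(1\wedge|ag_j(\xi)|\big)\Big)^2\le L\sum_j|\partial_jF|^2\big(1\wedge|ag_j(\xi)|^2\big),$$
where $\partial_jF$ is evaluated at the configuration that contains the new atom. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) now yields
$$\var F(x)\le CL^3\,\E\sum_jW_j|\partial_jF(x)|^2 .$$
If $\|v\|_2\le1$, the vector $(\sqrt{W_j}\,v_j)_j$ has $\|\cdot\|_*$-norm at most $\sqrt{2\Theta}$. So $\sum_jW_j|\partial_jF|^2\le2\Theta\Lambda_F^2$, which proves (\ref{poincare}).

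For (\ref{moments}) we use the iteration of Aida and Stroock (1994). Assume $\E F(x)=0$ and apply (\ref{poincare}) to $F^{p/2}$. By H\"older's inequality, for $p\ge4$,
$$\|F\|_{L^p}^2\le\|F\|_{L^{p/2}}^2+CL^3p^2\|\Theta\Lambda_F^2\|_{L^{p/2}} .$$
Summing over the powers of $2$ finishes the proof.
\end{dem}

\subsection*{Behavior of the Lasso counts}
In the next lemma $x$ is any point of the open polydisc, and $c_j=h^{-1}(x_j)$. Let $\eta(v)=(1-1/|v|)_+v$ be the soft threshold. For $w\in\C$, let $w^\circ$ be the projection of $w$ onto the closed disc of radius $1/2$. For $w\in\C^N$ define
$$\rho_j(x,w)=\begin{cases}-w_j&\text{if }j<J,\\ c_j-\eta(c_j+w^\circ_j)&\text{if }j\ge J,\end{cases}
\qquad U(x)=\{j<J\}\cup\{j\ge J:|x_j|\ge1/3\}.$$
If $j\notin U(x)$, then $|c_j|<1/2$ and $\rho_j(x,w)=c_j$. If $\|x\|_2^2\le J$, then $|U(x)|\le\kappa$.

\begin{lem}\label{lem:fixed}
Let $\|x\|_2^2\le J$ and $\zeta\in\C^N$. The equation $w=B\rho(x,w)+\zeta$ has a unique solution $w^\zeta(x)$. The function $w(x)=w^0(x)$ is odd, and $\|w^\zeta(x)-w(x)\|_{(\kappa)}\le2\|\zeta\|_{(\kappa)}$. If also $\|x'\|_2^2\le J$, then
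\begin{align}
\|w(x)-w(x')\|_{(\kappa)}&\le C\theta\|x-x'\|_*,\label{lip1}\\
\|w(x)-w(x')\|_{(\kappa)}&\le C\theta\|x-x'\|_2+2\sqrt\kappa\,\big\|B\big(\rho(x,0)-\rho(x',0)\big)\big\|_\infty .\label{lip2}
\end{align}
\end{lem}
\begin{dem}
The vector $\rho(x,w)-\rho(x,w')$ is supported in $U(x)$, and its coordinates are bounded by $|w_j-w_j'|$. By (\ref{B}), the map $w\mapsto B\rho(x,w)+\zeta$ is a contraction for $\|\cdot\|_{(\kappa)}$, with ratio $2\theta\le1/2$. This gives existence, uniqueness and the dependence on $\zeta$. It also gives
\begin{equation}\label{perturb}
\|w(x)-w(x')\|_{(\kappa)}\le2\big\|B\big(\rho(x,w(x))-\rho(x',w(x))\big)\big\|_{(\kappa)} .
\end{equation}
The function $w$ is odd because $\rho(-x,-w)=-\rho(x,w)$.

For $j\ge J$ we have $c_j=x_j/(1-|x_j|)$, and so
$$\rho_j(x,w)+w^\circ_j=\frac{x_j+(1-|x_j|)w^\circ_j}{\max\big(1-|x_j|,\ |x_j+(1-|x_j|)w^\circ_j|\big)} .$$
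The denominator is at least $1/4$. Hence
\begin{equation}\label{rho}
|\rho_j(x,w)-\rho_j(x',w)|\le C|x_j-x'_j| .
\end{equation}
Together with (\ref{B}) and (\ref{perturb}), this proves (\ref{lip1}). Finally, $\rho(x,w)-\rho(x',w)$ differs from $\rho(x,0)-\rho(x',0)$ by a vector supported in $U(x)\cup U(x')$. This vector is $2\kappa$-sparse, so its $\|\cdot\|_*$-norm is at most $C\|x-x'\|_2$. This proves (\ref{lip2}).
\end{dem}

We extend $w$ to the whole polydisc by composing it with the radial projection onto the ball $\{\|x\|_2^2\le J\}$. The extension is odd, and its Lipschitz constant is at most a power of $N$. For $|\mathsf x|<1$ and $|\mathsf w|\le1/2$ put $\Psi(\mathsf x,\mathsf w)=\psi(h^{-1}(\mathsf x)+\mathsf w)$. This function equals $0$ if $|\mathsf x|\le1/3$ and $1$ if $|\mathsf x|\ge5/7$. It is therefore smooth, with bounded derivatives.

We now return to the random vector $x$, and define
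$$S_b=\sum_{j\in I_b}\Psi\big(x_j,w^\circ_j(x)\big),\qquad S_b^0=\sum_{j\in I_b}\psi(c_j),\qquad V_b=|I_b\cap U(x)| .$$
Put $Q_b=\E S_b$, $P_b=\E S_b^0$ and $\bar u_b=\sum_{j\in I_b}u_j$. Both $S_b$ and $S_b^0$ lie between $\#\{j\in I_b:|c_j|\ge5/2\}$ and $V_b$. By (M1),
\begin{equation}\label{compare}
P_b\asymp Q_b\asymp\E V_b\asymp\bar u_b .
\end{equation}

\begin{lem}\label{lem:counts}
(a) $\PP(\|w(x)\|_\infty>\theta')\le e^{-\ell^2/2}$.

(b) $\sum_b\E|Y_b-S_b|\le C/n$.

(c) $\sum_b\E\big(\sqrt{Y_b}-\sqrt{Q_b}\big)^2\le C\ell^{12}D$.
\end{lem}
\begin{dem}
(a) Let $F$ be the real or the imaginary part of $w_j$. It is odd and the law of $x$ is symmetric, so $\E F(x)=0$. By (\ref{lip1}), $\Lambda_F\le C\theta$ on $\{\|x\|_2^2<J\}$. Elsewhere $\Lambda_F\le N^C$. Let $p$ be the power of $2$ in $[\ell^2,2\ell^2)$. Then $\|\Theta\|_{L^p}\le Cp$, and $\|\Lambda_F^2\|_{L^p}\le C\theta^2$ by Lemma~\ref{lem:local}(b). So (\ref{moments}) gives
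$$\|F(x)\|_{L^p}\le C(Lp)^{3/2}\theta\le C\ell^{15/2}\theta .$$
By Markov's inequality, $\PP(|F(x)|>\theta'/2)\le e^{-p}$. A union bound over the $2N$ choices of $F$ proves (a).

(b) Consider the event on which $\|x\|_2^2<J$, $\|w(x)\|_\infty\le\theta'$ and $\|z\|_2\le n^{-3}$. Its complement has probability at most $Cn^{-3}$. On this event take $\zeta=A^*z$. Then $\|w^\zeta-w\|_{(\kappa)}\le4n^{-3}$, and in particular $\|w^\zeta\|_\infty\le1/4$.

Put $v=c+w^\zeta$, and let $\widetilde c_j=v_j$ for $j<J$ and $\widetilde c_j=\eta(v_j)$ for $j\ge J$. Then $c-\widetilde c=\rho(x,w^\zeta)$, and so
$$A^*(y-A\widetilde c)=(\mathrm{Id}+B)(c-\widetilde c)+\zeta=v-\widetilde c .$$
This is the optimality condition for the convex function (\ref{lasso}), so $\widetilde c$ is a minimizer. All minimizers have the same image under $A$. For $j\notin U(x)$ we have $|v_j-\widetilde c_j|\le3/4<1$, so they all vanish at $j$. Since $A$ is injective on the vectors supported in $U(x)$, we conclude that $\widehat c=\widetilde c$ and $\widehat v=c+w^\zeta$.

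On the event considered, the truncation at $n$ is inactive and $\sum_b|Y_b-S_b|\le C\kappa n^{-3}$. Outside it we use $\sum_bY_b\le n^2$ and $\sum_bS_b\le\kappa+N\one_{\|x\|_2^2\ge J}$. This proves (b).

(c) Near a point $x$ with $\|x\|_2^2<J$, only $V_b\le\kappa$ terms of $S_b$ can be nonzero. By (\ref{lip1}) and the Cauchy--Schwarz inequality, $\Lambda_{S_b}(x)^2\le CV_b$ at such a point. The event where $\Theta>\ell^2$ or $\|x\|_2^2\ge J$ contributes a negligible amount to (\ref{poincare}), because $\Lambda_{S_b}\le N^C$. By (\ref{compare}) we get $\var S_b\le C\ell^{11}(Q_b+1)$. Therefore
$$\E\big(\sqrt{S_b}-\sqrt{Q_b}\big)^2\le\min\big(\var(S_b)/Q_b,\ 2Q_b\big)\le C\ell^{11}.$$
Sum over the $O(D\ell)$ bins, and use (b) together with $(\sqrt{Y_b}-\sqrt{S_b})^2\le|Y_b-S_b|$.
\end{dem}

\subsection*{Dependence of the mean counts on the spectral density}
Let $f,f'\in\F$. In this subsection a prime marks the quantities attached to $f'$, except in $\theta'$. Both families of coefficients are built from the same measure $M$. Put
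$$\HH^2=\sum_{j=J}^{N-1}\Big(\sqrt{u_j}-\sqrt{u_j'}\Big)^2 .$$
The bias caused by the sampling is $Q_b-P_b$. The next lemma is the contraction property announced in the Introduction.

\begin{lem}\label{lem:bias}
$$\sum_b\frac{\big((Q_b-P_b)-(Q_b'-P_b')\big)^2}{\bar u_b+\bar u_b'}\le\frac C{\ell^2}\,\HH^2+C\ell^2 .$$
\end{lem}
\begin{dem}
{\em (1) Distance between $x$ and $x'$.} Let $c_j^0$ be defined as $c_j$, with $f$ replaced by the constant $f(\xi_j)$. Given $\Gamma$, the variables $c_j^0$ and $c_j-c_j^0$ are isotropic Gaussian, and the standard deviation of the second is at most $CL/j$ times that of the first. We have $|h(a)-h(b)|\le2|a-b|/(1+|b|)$ and $|h|\le1$. The inverse modulus of a complex Gaussian variable belongs to $L^{3/2}$. So H\"older's inequality, applied conditionally on $\Gamma$, gives
$$\E|h(c_j)-h(c_j^0)|^2\le4\,\E\frac{|c_j-c_j^0|}{|c_j^0|}\le\frac{CL}j .$$
The same bound holds for $f'$.

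Assume by symmetry that $t=(f'(\xi_j)/f(\xi_j))^{1/2}\le1$. The analogue of $c_j^0$ for $f'$ is $tc_j^0$, and
$$|h(c_j^0)-h(tc_j^0)|\le(1-t)\big(1\wedge|c_j^0|\big).$$
We have $1-t\le\frac2\alpha(1-t^{\alpha/2})$ and $u_j'=t^\alpha u_j$. By (M1), the mean square of the right side is thus at most $C(\sqrt{u_j}-\sqrt{u_j'})^2$. Summing over $j$, we obtain
\begin{equation}\label{dx}
\E\|x-x'\|_2^2\le C\HH^2+C\ell^4 .
\end{equation}

{\em (2) The last term of (\ref{lip2}).} Let $q=\rho(x,0)-\rho(x',0)$. Within a residue class modulo $L$, the $q_j$ are independent and symmetric. We may therefore multiply them by independent signs, and apply Hoeffding's maximal inequality to the $2N$ real coordinates of their image under $B$. Add the $L$ classes by the Cauchy--Schwarz inequality, and use (\ref{B}) and (\ref{rho}). This gives
\begin{equation}\label{hoeff}
\kappa\,\E\|Bq\|_\infty^2\le CL\ell\,\theta^2\,\E\|q\|_2^2\le C\theta'^2\,\E\|x-x'\|_2^2 .
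\end{equation}

{\em (3) Conclusion.} Write $w=w(x)$ and $w'=w(x')$. Since $\Psi$ has bounded first and second derivatives,
$$\big|\Psi(x_j,w^\circ_j)-\Psi(x_j,0)-\Psi(x_j',w_j'^{\circ})+\Psi(x_j',0)\big|\le Ce_j,$$
where
$$e_j=\big(|w^\circ_j|\,|x_j-x_j'|+|w^\circ_j-w_j'^{\circ}|\big)\one_{j\in U(x)\cup U(x')},\qquad j\ge J .$$
At most $V_b+V_b'$ of the $e_j$ with $j\in I_b$ are nonzero. By the Cauchy--Schwarz inequality,
$$\big((Q_b-P_b)-(Q_b'-P_b')\big)^2\le C\,\E(V_b+V_b')\;\E\sum_{j\in I_b}e_j^2 .$$
By (\ref{compare}), the left side in the lemma is therefore at most $C\,\E\|e\|_2^2$.

Suppose that $\|x\|_2^2\le J$, $\|x'\|_2^2\le J$ and $\|w\|_\infty\le\theta'$. Then (\ref{lip2}) gives
$$\|e\|_2\le\theta'\|x-x'\|_2+2\|w-w'\|_{(\kappa)}\le C\theta'\|x-x'\|_2+4\sqrt\kappa\,\|Bq\|_\infty .$$
These conditions fail with probability at most $2e^{-\ell^2/2}$, and we always have $\|e\|_2^2\le4N$. By (\ref{hoeff}), $\E\|e\|_2^2\le C\theta'^2\,\E\|x-x'\|_2^2+1$. The lemma follows from (\ref{dx}) and $\theta'\le C/\ell$.
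\end{dem}

\begin{Prop}\label{prop:stable}
For all $f,f'\in\F$,
$$\HH^2\le C\sum_b\Big(\sqrt{Q_b}-\sqrt{Q_b'}\Big)^2+CD .$$
\end{Prop}
\begin{dem}
We first compare $\HH$ with the ideal means $P_b$. With $Z$ as in (M1), put $G(u)=\E\psi(u^{1/\alpha}Z)$. The function $1-\psi$ is smooth with compact support. By Fourier inversion, $1-G(u)$ is the integral of $e^{-u|\cdot|^\alpha}$ against a Schwartz function. Hence $G$ is $C^\infty$ on $[0,1]$. By (M1), $G(0)=0$ and its derivative at $0$ is positive. By Lemma~\ref{lem:local}(a),
$$p_j:=\E\psi(c_j)=G(k_nu_j)+O(u_jL/J),\qquad\max_ju_j\le C\varepsilon\to0 .$$

Fix an octave $\mathcal O=\{2^k,\dots,2^{k+1}-1\}$, and put $\widetilde u=u_{2^k}+u'_{2^k}$. By Assumption F, $u_j+u_j'\asymp\widetilde u$ on $\mathcal O$. The preceding display then gives
\begin{equation}\label{up}
|u_j-u_j'|\le C|p_j-p_j'|+C\widetilde uL/J .
\end{equation}
As a function of the real variable $j/2^k\in[1,2]$, the difference $G(k_nu_j)-G(k_nu_j')$ has a derivative of order $\beta$ bounded by $C\widetilde u$. So on any $\beta$ consecutive bins of $\mathcal O$, the sequence $p_j-p_j'$ is within $C\widetilde u(D^{-\beta}+L/J)$ of a polynomial of degree less than $\beta$.

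On these bins, such a polynomial is bounded by $C$ times the largest modulus of its $\beta$ bin averages. Indeed, take the length of a bin as the unit. Averaging over a bin then acts on these polynomials as a triangular matrix with unit diagonal and bounded entries, and the averaged polynomial is determined by its values at $\beta$ consecutive integers. Covering $\mathcal O$ by such groups of bins, we get
$$\sum_{j\in\mathcal O}(p_j-p_j')^2\le C\sum_{I_b\subset\mathcal O}\frac{(P_b-P_b')^2}{|I_b|}+C2^k\widetilde u^2\big(D^{-\beta}+L/J\big)^2 .$$
Insert (\ref{up}), divide by $\widetilde u$ and sum over the octaves. Since $\sum_j(u_j+u_j')\le n$ and $n(D^{-\beta}+L/J)^2\le CD$, this gives
$$\HH^2\le C\sum_b\frac{(P_b-P_b')^2}{\bar u_b+\bar u_b'}+CD .$$
By Lemma~\ref{lem:bias} and (\ref{compare}), the right side is at most
$$C\sum_b\Big(\sqrt{Q_b}-\sqrt{Q_b'}\Big)^2+C\ell^{-2}\HH^2+CD .$$
For large $n$, the middle term is absorbed by the left side.
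\end{dem}

\subsection*{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:trend}}
Write $\sqrt Y$, $\sqrt{m(f)}$ and $\sqrt{Q(f)}$ for the vectors of square roots indexed by the bins. By Lemma~\ref{lem:counts}(b), $\|\sqrt{m(f')}-\sqrt{Q(f')}\|_2\le1$ for all $f'\in\F$. The map $Q$ is continuous for locally uniform convergence, since $x$ then converges in probability and $S_b$ is a bounded continuous function of $x$. If $f$ is the true density, the definition of $\widehat f_n$ thus gives
$$\Big\|\sqrt{Q(\widehat f_n)}-\sqrt{Q(f)}\Big\|_2\le2\big\|\sqrt Y-\sqrt{Q(f)}\big\|_2+3 .$$
Proposition~\ref{prop:stable} is a deterministic inequality valid for all pairs in $\F$, so it applies to $(f,\widehat f_n)$. With Lemma~\ref{lem:counts}(c), it shows that $\E\HH^2\le C\ell^{12}D$ for this pair.

On a neighborhood of $[\omega_1,\omega_2]$, the functions $\sqrt\varphi$ are uniformly bounded and uniformly Lipschitz. Moreover $f=(\sqrt\varphi)^{4/\alpha}$ with $4/\alpha>1$. For large $n$, the grid $(\xi_j)_{J\le j<N}$ covers the band with step $2\pi/T$. Hence
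$$\E\int_{\omega_1}^{\omega_2}(\widehat f_n-f)^2\le\frac CK\,\E\HH^2+\frac C{T^2}\le C\,\frac{\ell^{12}D}{n\varepsilon^4}\le C\ell^{156}n^{-\frac{2\beta}{2\beta+1}} .$$
This holds for all observation times in $\Omega_n$. Outside $\Omega_n$ the loss is bounded, because $\widehat f_n\in\F$, and this event has probability at most $1/n$. Theorem~\ref{thm:upper} is proved.

For the corollary, note that the stationary process equals $X$ plus a random constant. By (M1), this constant is at most $n^{3/\alpha}$ in modulus, outside an event of probability $Cn^{-3}$. So in both cases we may assume that a polynomial $\mathcal P$ of bounded degree, with coefficients at most $n^C$, is added to $X$. The $j$th Fourier coefficient of $\chi(t/T)\mathcal P(t)$ is $O(n^Ce^{-\sqrt{|j|}/C})$. Those with $-J\le j<J$ are absorbed in $c_0,\dots,c_{J-1}$. The others change $z$ by less than any power of $n$. The vector $x$ is unchanged, so Lemma~\ref{lem:counts} holds for the new counts with the same $S_b$. The rest of the proof is identical. \hfill$\square$

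\subsection*{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:gauss}}
For Theorem~\ref{thm:lower}, take $D=\lceil n^{1/(2\beta+1)}\rceil$ and split $[\omega_1,\omega_2]$ into $D$ equal intervals. Let $\phi_1,\dots,\phi_D$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, supported in these intervals. Put $\gamma=\gamma_0D^{-\beta}$ and
$$f_\sigma=f_0\Big(1+\gamma\sum_{b=1}^D\sigma_b\phi_b\Big),\qquad\sigma\in\{0,1\}^D .$$
For a small constant $\gamma_0\le1$, all these functions belong to $\F$.

Reveal the subordinator $\Gamma$ of (M2) to the statistician. The joint law of $\Gamma$ and the times does not depend on $\sigma$. Given both, the data are centered Gaussian with covariance matrix
$$\Sigma_\sigma=\Sigma_0+\gamma\sum_b\sigma_b\Sigma^{(b)},\qquad\Sigma^{(b)}\ge0,\qquad\sum_b\Sigma^{(b)}\le\Sigma_0 .$$
All the $\Sigma_\sigma$ have the same range, and we take inverses on this range.

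Suppose that $\sigma_b=0$ is changed to $1$. The eigenvalues $\mu_i$ of $\gamma\Sigma_\sigma^{-1}\Sigma^{(b)}$ lie in $[0,\gamma]$. So the conditional Kullback--Leibler divergence of the new law from the old one is
$$\frac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le\frac\gamma4\sum_i\mu_i\le\frac{\gamma^2}4\operatorname{tr}\big(\Sigma_0^{-1}\Sigma^{(b)}\big).$$
These traces add up to at most the number of observations. Take expectations. For at least half of the indices $b$, the divergence is then at most $\gamma^2n/(2D)\le1/2$, for every $\sigma$. By Pinsker's inequality the corresponding total variation distances are at most $1/2$. Each $\sigma_b$ contributes $\gamma^2\int f_0^2\phi_b^2\asymp\gamma^2/D$ to the squared distance between the densities. Assouad's lemma (Tsybakov, 2009, Section 2.7), applied to the selected indices, bounds the maximal risk from below by $\gamma^2/C$. This proves Theorem~\ref{thm:lower}.

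For Proposition~\ref{prop:gauss}, let $g$ be the Fourier transform of a nonzero, real, even, smooth function with compact support in $(-d,d)\setminus\{0\}$. Then $\int_0^\infty g(\xi)\cos(t\xi)\,d\xi=0$ for $t=0$ and for $|t|\ge d$. When $\alpha=2$, the covariance of $X(s)$ and $X(t)$ is proportional to
$$\int_0^\infty\big(1-\cos(s\xi)-\cos(t\xi)+\cos((s-t)\xi)\big)f(\xi)\,d\xi .$$
At the observation times it is therefore the same for $f_0$ and for $f_0+\gamma g$. Since $g$ is a Schwartz function, $f_0+\gamma g\in\F$ for small $\gamma>0$. Since $g$ is analytic, it does not vanish identically on $[\omega_1,\omega_2]$. \hfill$\square$

\end{document}
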